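\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pd}{\partial}
\newcommand{\ps}{\partial_{\rm s}}
\newcommand{\pc}{\partial_{\rm c}}
\newcommand{\oB}{\overline{B}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\rad}{rad}

\begin{document}
\title{\textbf{Characterizing arbitrary closed boundaries\\ via scalarization with few orients}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
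Ma, Xia, and Zhang showed that the boundary of a closed set satisfying an exterior cone condition is the solution set of a family of Pascoletti--Serafini problems, in which a spherical cone takes all possible orients. We dispense with the cone condition and with all but finitely many orients. For every closed set in $\R^m$, the duality gap of the same problems equals the distance to the boundary. The boundary is also the closure of the solutions obtained from $m+1$ prescribed orients, at any prescribed aperture. The number $m+1$ is optimal, although for a given set almost every pair of opposite orients suffices. A finite scheme with two-sided error bounds follows. The gap formula holds in every Banach space, and recovery from fixed orients holds in reflexive Kadec--Klee spaces. We also prove that exterior cones of a single sharpness $\eta\in(1/2,1)$ characterize Asplund spaces, and that the constant $1/2$ cannot be lowered.
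\end{abstract}

\section{Introduction}\label{sec:1}

Many problems in control, game theory, and learning have a set as their value. Such a set is usually given only as the closure of the range of an objective map, and the task is to locate its boundary by solving scalar optimization problems. Linear objectives do this for convex sets. Without convexity, little is known in advance about the shape of the set, so a method that presupposes no regularity is desirable.

Our starting point is [Ma--Xia--Zhang, 2025] \cite{MXZ}, which localizes the method of [Pascoletti--Serafini, 1984] \cite{PS}. A bounded circular cone is pushed along its axis, or \textsl{orient}, until it leaves a closed set $D\subset\R^m$, and the points of last contact are recorded. The main theorem there \cite[Thm.~3.3]{MXZ} says that these points make up $\pd D$. It requires $D$ to have an exterior cone of fixed radius and aperture at every boundary point, and it lets the orient range over the whole unit sphere. The first requirement excludes inward cusps, holes of vanishing size, and boundaries of dimension above $m-1$. Sets that violate it are left as a question in \cite[\S7]{MXZ}.

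We keep the scalarized problems of \cite{MXZ}, let the radius of the cone be a parameter, and treat every closed set. Theorem \ref{thm:main} shows that the duality gap at a point of $D$ is exactly its distance to $\pd D$. Thus the boundary is always the set where the gap vanishes, and the exterior cone condition is precisely the condition for dual attainment. The theorem also shows that the solutions produced by a set of orients are dense in every boundary if and only if these orients positively span $\R^m$, whatever the aperture. Hence $m+1$ orients serve all closed sets, and $m$ do not. For a given set, two generic orients suffice in any dimension.

In infinite dimensions the answer depends on the space. The gap formula always holds, and recovery from fixed orients extends to reflexive Kadec--Klee spaces such as $\mathbb{L}^p$, $1<p<\infty$ (Theorem \ref{thm:banach}). When all orients are allowed, we find a sharp threshold on the aperture, above which the existence of exterior cones characterizes Asplund spaces (Theorem \ref{thm:asplund}). For continuous functions, we give a counterexample to the extension stated in \cite[Thm.~5.4]{MXZ}, together with a choice of cones that works.

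There is a classical theory of exterior cones when the orient is free. In $\R^m$, nearest points provide them on a dense subset of the boundary. Banach space versions with sufficiently thin cones are due to [Browder, 1971] \cite{Br} and [Phelps, 1974] \cite{Ph}. By [Fabian--Mordukhovich, 1998, 1999] \cite{FM98,FM99}, cones arbitrarily close to half-spaces are available exactly in Asplund spaces. Their converse involves an unspecified constant, whose optimal value we determine (Remark \ref{rem:FM}). More recently, [Garc\'ia-Casta\~no--Melguizo-Padial, 2026] \cite{GM} studied separation and approximation of cones by finitely many thin cones chosen to fit the set. None of these results prescribes both the orient and the aperture. In that situation exterior cones need not exist at all, and the contact must occur away from the vertex (Remark \ref{rem:rim}).

Several of our tools come from elsewhere. Positive spanning sets go back to [Davis, 1954] \cite{Da}, and random pairs of opposite directions are used for direct search in [Gratton et al., 2015] \cite{GRVZ}. Base points are restricted to a hyperplane in [Eichfelder, 2009] \cite{Ei} and in \cite[\S4.1]{MXZ}. Our use of the Kadec--Klee property follows the nearest point arguments of [Lau, 1978] \cite{La} and [Borwein--Fitzpatrick, 1989] \cite{BF}.

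Section \ref{sec:2} sets up the scalarized problems, and Section \ref{sec:3} proves the main theorem. Section \ref{sec:4} treats exact recovery from finitely many orients and a finite scheme. Banach spaces are the subject of Section \ref{sec:5}. Sections \ref{sec:6} and \ref{sec:7} discuss applications and open points.

\section{Preliminaries}\label{sec:2}

Let $\X\neq\{0\}$ be a real Banach space, the principal case being Euclidean $\R^m$. We write $\oB(r)$ for the closed ball of radius $r$ about $0$, and $\pos B$ for the set of finite nonnegative combinations of elements of $B$. \textsl{Throughout, $D$ is a closed subset of $\X$ with $\emptyset\neq D\neq\X$.}

Fix a \textsl{sharpness} $\eta\in(0,1]$, and put $c=1-\eta$ and $s=\sqrt{1-c^2}$. For $\nu\in\X^*$ of norm one and $r>0$, let
\begin{gather*}
K_\nu(\eta)=\{\beta\in\X:\ c\|\beta\|\le\nu(\beta)\},\qquad K^r_\nu(\eta)=K_\nu(\eta)\cap\oB(r),\\
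\breve K^r_\nu(\eta)=\{\beta\in\oB(r):\ c\|\beta\|<\nu(\beta)\}.
\end{gather*}
An \textsl{orient} is a unit vector $b$ together with a functional $b^*$ such that $\|b^*\|=b^*(b)=1$. We write $K_b$ for $K_{b^*}$, and omit $\eta$ when it is the fixed sharpness. In a Hilbert space $b^*=\langle\cdot,b\rangle$, and $K_b$ is the circular cone with axis $b$ and half-angle $\arccos c$.

As in \cite{MXZ}, for a base $a\in\X$, an orient $b$, a radius $\epsilon>0$, and a level $k\in\mathbb{Z}_{++}$, set
\begin{equation}\label{eq:phi}
\phi^{(k)}_{a,b}(f)=\sup\{y\in[0,k\epsilon]:\ f-a-yb\in K^\epsilon_b\},\qquad V^{(k)}_{a,b}=\sup_{f\in D}\phi^{(k)}_{a,b}(f),
\end{equation}
where $\sup\emptyset=-\infty$. The first supremum is attained whenever it is finite. In $\R^m$ so is the second, since the feasible pairs $(f,y)$ form a compact set.

\begin{definition}\label{def:s}
The problem $(a,b,\epsilon,k)$ is admissible if $V^{(k+1)}_{a,b}=V^{(k)}_{a,b}>-\infty$. Its solutions are the points $f\in D$ with $\phi^{(k)}_{a,b}(f)=V^{(k)}_{a,b}$. For a set $B$ of orients, $\ps^\epsilon(D;B)$ is the set of solutions of admissible problems with radius $\epsilon$ and $b\in B$, and
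\[
\ps(D;B)=\bigcup_{\epsilon>0}\ps^\epsilon(D;B).
\]
When $B$ consists of all orients, we write $\ps^\epsilon D$ and $\ps D$.
\end{definition}

The scalarization-implied boundary of \cite{MXZ} is $\ps^{r/3}D$, with $r$ as in Assumption \ref{as:cone} below.\footnote{The requirement $V^{(k)}_{a,b}>-\infty$ is implicit in \cite{MXZ}. Without it, every point of $D$ would solve any infeasible problem.} The following lemma translates Definition \ref{def:s} into geometry. Part (c) is essentially Step 1 of the proof of \cite[Thm.~3.3]{MXZ}.

\begin{lemma}\label{lem:geo}
Let $f\in D$, let $b$ be an orient, and let $\epsilon>0$.
\begin{itemize}
\item[(a)] We have $f\in\ps^\epsilon(D;b)$ if and only if there is $\beta\in K^\epsilon_b$ such that
\begin{equation}\label{eq:free}
(f-\beta+tb+K^\epsilon_b)\cap D=\emptyset\quad\text{for all }t\in(0,\epsilon].
\end{equation}
In this case $f+tb\notin D$ for $t\in(0,\epsilon]$, and so $f\in\pd D$.
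\item[(b)] If, for some $\beta\in K^\epsilon_b$, the intersection in \eqref{eq:free} is empty for all sufficiently small $t>0$, then $f\in\ps(D;b)$.
\item[(c)] If $(f+\breve K^{2\epsilon}_b)\cap D=\emptyset$, then \eqref{eq:free} holds with $\beta=0$.
\item[(d)] If $\ell>0$ and $f+\ell b\notin D$, then for large $k$ the problem $(f,b,\ell/k,k)$ is admissible, and $0\le\phi^{(k)}_{f,b}(f)\le V^{(k)}_{f,b}\le\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $f$ solve an admissible problem with value $V$, and put $\beta=f-a-Vb\in K^\epsilon_b$. For $t\in(0,\epsilon]$ we have $V^{(k+1)}_{a,b}<V+t\le(k+1)\epsilon$. Hence $a+(V+t)b+K^\epsilon_b$ misses $D$, which is \eqref{eq:free}. Conversely, given \eqref{eq:free}, the base $a=f-\beta-\epsilon b$ yields $\phi^{(1)}_{a,b}(f)=V^{(1)}_{a,b}=V^{(2)}_{a,b}=\epsilon$. The last assertion holds because $\beta\in K^\epsilon_b$.

(b) The set $K^\epsilon_b-\beta$ is convex and contains $0$, so
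\begin{equation}\label{eq:shrink}
K^{\lambda\epsilon}_b-\lambda\beta=\lambda(K^\epsilon_b-\beta)\subset K^\epsilon_b-\beta,\qquad\lambda\in(0,1].
\end{equation}
For small $\lambda$, part (a) therefore applies with $\lambda\epsilon$ and $\lambda\beta$.

(c) If $\kappa\in K^\epsilon_b$ and $t\in(0,\epsilon]$, then $\|tb+\kappa\|\le2\epsilon$ and $b^*(tb+\kappa)\ge t+c\|\kappa\|>c\|tb+\kappa\|$.

(d) Let $\epsilon=\ell/k$ satisfy $2\epsilon<\dist(f+\ell b,D)$. Then $f+yb+K^\epsilon_b$ misses $D$ for $y\in[k\epsilon,(k+1)\epsilon]$, so the levels $k$ and $k+1$ have the same value. The pair $(f,0)$ is feasible, and $k\epsilon=\ell$.
\end{proof}

\section{Boundary characterization without a cone condition}\label{sec:3}

For comparison we record the hypothesis of \cite{MXZ}. It is in force only where we say so.

\begin{assumption}\label{as:cone}
There are $r>0$ and $\eta_0\in(0,1]$ such that each $f\in\pd D$ admits a unit functional $\nu$ with $(f+\breve K^r_\nu(\eta_0))\cap D=\emptyset$.
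\end{assumption}

Its pointwise form is described by the sets of \textsl{cone points}
\[
\pc^{r,\eta}D=\{f\in D:\ (f+\breve K^r_b(\eta))\cap D=\emptyset\text{ for some orient }b\},\qquad\pc^\eta D=\bigcup_{r>0}\pc^{r,\eta}D.
\]

The tip of an inward cusp solves no scalarized problem, because no cone fits into the cusp. Still, a very small cone travels only a short distance from the tip before it leaves $D$, so the tip is nearly optimal. This suggests introducing the \textsl{duality gap}
\begin{equation}\label{eq:gap}
\Gamma(f)=\inf\big\{V^{(k)}_{a,b}-\phi^{(k)}_{a,b}(f):\ (a,b,\epsilon,k)\text{ admissible}\big\},\qquad f\in D.
\end{equation}
Note that $f\in\ps D$ exactly when this infimum is zero and attained.

The same picture suggests that a very small cone behaves like a moving point, whatever its aperture. Accordingly, define the set of \textsl{exit points} in the direction $b$ by
\[
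E_b(D)=\{f\in D:\ f+tb\notin D\text{ for all sufficiently small }t>0\}\subset\pd D.
\]
We will prove that
\begin{equation}\label{eq:exit}
\cl\ps(D;b)=\cl E_b(D).
\end{equation}
The next lemma, valid in any Banach space, shows that few directions are needed to produce exit points.

\begin{lemma}\label{lem:exit}
Let $U$ be an open ball meeting $\pd D$, and let $B_U$ be the set of unit vectors $b$ with $E_b(D)\cap U=\emptyset$. Then $\pos B_U$ is not dense in $\X$.
\end{lemma}

\begin{proof}
Suppose $g\in D\cap U$, $b\in B_U$, $t\ge0$, and $g+tb\in U$. Then $g+tb\in D$, since otherwise the last point of $D$ on the segment $[g,g+tb]$ would lie in $E_b(D)\cap U$.

Fix $f\in D\cap U$, and let $v=\sum_{i=1}^nt_ib_i$, with $t_i\ge0$ and $b_i\in B_U$, satisfy $f+v\in U$. Travel from $f$ to $f+v$ by repeating the steps $t_1b_1/N,\dots,t_nb_n/N$ a total of $N$ times. The path stays within $\sum_it_i/N$ of $[f,f+v]$, so it lies in $U$ for large $N$. By the first paragraph, $f+v\in D$. Thus $U\cap(f+\pos B_U)\subset D$. If $\pos B_U$ were dense, the closed set $D$ would contain $U$, and $U$ could not meet $\pd D$.
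\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\X=\R^m$ and $\eta\in(0,1]$. The following hold for every $D$.
\begin{itemize}
\item[(i)] $\Gamma(f)=\dist(f,\pd D)$ for all $f\in D$. In particular, $\pd D=\{f\in D:\ \Gamma(f)=0\}$.
\item[(ii)] With $\eta'=1-\sqrt{1-s^2/25}$, for every $\epsilon>0$,
\[
\pc^{2\epsilon,\eta}D\subset\ps^\epsilon D\subset\pc^{\epsilon/3,\eta'}D\subset\pd D.
\]
\item[(iii)] If $B$ is a set of orients with $\pos B=\R^m$, then $\pd D=\cl\ps(D;B)$.
\item[(iv)] For every unit vector $b$ outside a countable union of proper linear subspaces, which depends only on $D$, we have $\pd D=\cl\ps(D;\{b,-b\})$.
\end{itemize}
Moreover, if $\pos B\neq\R^m$, then $\ps(D;B)=\emptyset$ for some half-space $D$. Hence the least number of orients for which the conclusion of (iii) holds for all $D$ is $m+1$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} We prove (i). Let $f\in D$ and $d=\dist(f,\pd D)=\dist(f,\X\setminus D)$. Take an admissible problem with value $V$ for which $y=\phi^{(k)}_{a,b}(f)$ is finite; the other problems contribute $+\infty$ to \eqref{eq:gap}. For $t\in(0,\epsilon]$,
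\[
f+(V-y+t)b\in a+(V+t)b+K^\epsilon_b,
\]
and the set on the right misses $D$ by admissibility. Hence $d\le V-y+t$, and letting $t\downarrow0$ gives $d\le\Gamma(f)$.

Conversely, any $z\notin D$ can be written as $f+\ell b$ with $\ell=\|z-f\|$ and $b$ an orient. Lemma \ref{lem:geo}(d) gives $\Gamma(f)\le\|z-f\|$, so $\Gamma(f)\le d$.

\textbf{Step 2.} We prove (ii). The first inclusion follows from Lemma \ref{lem:geo}(a) and (c), and the last is clear. For the middle one, let $f$ and $\beta$ satisfy \eqref{eq:free}. Put $w=\frac32\epsilon b-\beta$, so that $\epsilon/2\le\|w\|\le5\epsilon/2$. Since $K^\epsilon_b$ contains the ball $\frac12\epsilon b+\oB(s\epsilon/2)$, we get from \eqref{eq:free} with $t=\lambda\epsilon$ and from \eqref{eq:shrink} that
\begin{equation}\label{eq:ball}
\big(f+\lambda(w+\oB(s\epsilon/2))\big)\cap D=\emptyset,\qquad\lambda\in(0,1].
\end{equation}
Let $h$ satisfy $0<\|h\|\le\epsilon/3$ and make an angle less than $\arcsin(s/5)$ with $w$. The orthogonal projection $h'$ of $w$ onto the ray through $h$ satisfies
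\[
\|h'-w\|\le s\|w\|/5\le s\epsilon/2,\qquad\|h'\|\ge\sqrt{24/25}\,\|w\|\ge\epsilon/3.
\]
Thus $h=\lambda h'$ with $\lambda\in(0,1]$, and $f+h\notin D$ by \eqref{eq:ball}. This shows $f\in\pc^{\epsilon/3,\eta'}D$.

\textbf{Step 3.} We prove \eqref{eq:exit}. Lemma \ref{lem:geo}(a) gives $\ps(D;b)\subset E_b(D)$. Let $f\in E_b(D)$ and let $\ell>0$ be small. The admissible problem in Lemma \ref{lem:geo}(d) has a solution $g$, by compactness. It lies in $f+[0,\ell]b+K^{\ell/k}_b$, so $\|g-f\|\le2\ell$. Hence $f\in\cl\ps(D;b)$.

\textbf{Step 4.} We deduce the remaining assertions from \eqref{eq:exit}. Let $U$ be an open ball meeting $\pd D$. If $\pos B$ is dense, then $B\not\subset B_U$ by Lemma \ref{lem:exit}. So $E_b(D)$ meets $U$ for some $b\in B$, and by \eqref{eq:exit} so does $\ps(D;b)$. This proves (iii).

Next, let $L_U$ be the closed linear span of $B_U\cap(-B_U)$. It lies in $\cl\pos B_U$, so it is a proper subspace. If $b\notin L_U$, then $E_b(D)\cup E_{-b}(D)$ meets $U$, and so does $\ps(D;\{b,-b\})$. We obtain (iv) by letting $U$ run through those members of a countable base of balls that meet $\pd D$.

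If $\pos B$ is not dense, separation gives a functional $\mu\neq0$ with $\mu\le0$ on $B$. The half-space $D=\{\mu\le0\}$ has $E_b(D)=\emptyset$ for all $b\in B$, so $\ps(D;B)=\emptyset$. Finally, a dense convex subset of $\R^m$ is the whole space. No $m$ vectors positively span $\R^m$, whereas the $m+1$ vertices of a regular simplex centered at $0$ do.
\end{proof}

Part (ii) with $\eta=\eta_0$ and $\epsilon=r/3$ contains \cite[Thm.~3.3]{MXZ}. It also gives the converse: if $\pd D=\ps^\epsilon D$ for some $\epsilon$ and $\eta$, then Assumption \ref{as:cone} holds. Likewise, a boundary point without any exterior cone solves no admissible problem. So the infimum in (i) and the closures in (iii) and (iv) cannot be avoided.

\begin{remark}\label{rem:rim}
The proof in \cite{MXZ} places each boundary point at the vertex of the cone. Part (iii) cannot be obtained in this way. A half-space with outer unit normal $n$ has an exterior cone of orient $b$ only if $\langle b,n\rangle\ge s$. For each $b$, these $n$ form a cap of normalized measure at most $e^{-ms^2/2}$ \cite[Lemma~2.2]{Ba}. Contact at the vertex therefore requires at least $e^{ms^2/2}$ orients, even for half-spaces.
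\end{remark}

\section{Further analysis in finite dimensions}\label{sec:4}

In this section $\X=\R^m$. We first determine which finite sets of orients give exact recovery under Assumption \ref{as:cone}. We then discretize the base and bound the resulting error for arbitrary compact sets.

\subsection{Reduction of the set of orients}

\begin{theorem}\label{thm:cover}
Let $r>0$, $\eta_0\in(0,1]$, and $\alpha_0=\arccos(1-\eta_0)$. For a finite set $B$ of orients, the following are equivalent.
\begin{itemize}
\item[(a)] Every unit vector makes an angle less than $\alpha_0$ with some $b\in B$.
\item[(b)] There is a sharpness $\eta$ such that $\pd D=\ps^{r/2}(D;B)$ for every $D$ satisfying Assumption \ref{as:cone} with constants $r$ and $\eta_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (a). By compactness there is $\alpha\in(0,\alpha_0)$ such that every unit vector $\nu$ is within angle $\alpha_0-\alpha$ of some $b\in B$. For $\eta=1-\cos\alpha$ we then have $\breve K^r_b(\eta)\subset\breve K^r_\nu(\eta_0)$, and (b) follows from Lemma \ref{lem:geo}(a) and (c).

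Assume (b), and let $\nu$ be a unit vector. Let $G$ be the interior of $K_\nu(\eta_0)$ and $D=\R^m\setminus G$. Since $\cl G+G\subset G$, this set satisfies Assumption \ref{as:cone}. Hence $0\in E_b(D)$ for some $b\in B$, which means $b\in G$.
\end{proof}

The least number of orients for exact recovery is thus the least number of open caps of angular radius $\alpha_0$ that cover the sphere. For $\eta_0=1$, which includes all convex sets, this number is $m+1$.

\subsection{A finite formulation}

Let $D\subset\oB(R)$ and $\epsilon>0$. Let $b_0,\dots,b_m$ be the unit vertices of a regular simplex, so that $\sum_ib_i=0$ and $\langle b_i,b_j\rangle=-1/m$ for $i\neq j$. For each $i$, choose an $s\epsilon$-net $N_i$ of $b_i^\perp\cap\oB(R)$ with at most $(1+2R/(s\epsilon))^{m-1}$ points. Consider the problems
\begin{equation}\label{eq:list}
(a,b_i,\epsilon,k),\qquad0\le i\le m,\quad a\in N_i-(R+\epsilon)b_i,\quad k\le\bar k:=\lceil2R/\epsilon\rceil+1.
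\end{equation}
This list depends on $D$ only through $R$. Let $\Sigma_\epsilon\subset\pd D$ consist of one arbitrarily chosen solution of each admissible problem in the list. We compare the error $e(S)$ of a set $S\subset\pd D$ with a modulus $\omega$ that measures how thin the complement of $D$ is:
\[
e(S)=\sup_{f\in\pd D}\dist(f,S),\qquad\omega(\rho)=\sup_{f\in\pd D}\dist\big(f,\{z:\ \dist(z,D)>\rho\}\big).
\]
Since $\pd D$ is compact, Dini's theorem shows that $\omega(\rho)\to0$ as $\rho\downarrow0$.

\begin{theorem}\label{thm:finite}
If $f\in D$ and $\dist(z,D)>4m\epsilon$, then $\dist(f,\Sigma_\epsilon)\le(m+1)\|z-f\|$. Moreover,
\begin{equation}\label{eq:two}
\omega(s\epsilon/2)-\tfrac52\epsilon\le e(\ps^\epsilon D)\le e(\Sigma_\epsilon)\le(m+1)\,\omega(4m\epsilon).
\end{equation}
In particular, $\Sigma_\epsilon\to\pd D$ in the Hausdorff distance as $\epsilon\downarrow0$.
\end{theorem}

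\begin{proof}
\textbf{Step 1.} We claim that if $g\in D$, $b=b_i$, $t>0$, and $\dist(g+tb,D)>4\epsilon$, then $\dist(g,\Sigma_\epsilon)\le t+2\epsilon$.

The set $K^\epsilon_b$ contains the disc $c\epsilon b+(b^\perp\cap\oB(s\epsilon))$. Hence $g=a+yb+\beta$ for some $a$ as in \eqref{eq:list}, $y\ge0$, and $\beta\in K^\epsilon_b$. Let $k=\lceil(y+t)/\epsilon\rceil$. For $y'\in[y+t,(k+1)\epsilon]$, the set $a+y'b+K^\epsilon_b$ lies within $4\epsilon$ of $g+tb$, so it misses $D$. Thus $(a,b,\epsilon,k)$ is admissible, with value $V\in[y,y+t]$. Each of its solutions equals $g+(V-y)b+\beta'-\beta$ for some $\beta'\in K^\epsilon_b$, and so lies within $t+2\epsilon$ of $g$. For this base, no value above $2R+\epsilon$ is feasible. So if $k>\bar k$, the level $\bar k$ is also admissible and has the same solutions. The claim follows.

\textbf{Step 2.} As $\sum_ib_i=0$, we can relabel the vertices so that $z-f=\sum_{j=1}^mt_jb_j$ with $t_j\ge0$. Taking the inner product with $b_0$ gives $\sum_jt_j\le m\|z-f\|$. Put $g_0=f$. For $j=1,2,\dots$, as long as it is possible, choose $g_j\in D$ within $4\epsilon$ of $g_{j-1}+t_jb_j$. If $g_m$ could be chosen, it would lie within $4m\epsilon$ of $z$, contrary to the hypothesis. So the choice fails at some $j\le m$, and Step 1 applies to $g_{j-1}$, $b_j$, and $t_j$. Therefore
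\[
\dist(f,\Sigma_\epsilon)\le\sum_{i\le j}t_i+4(j-1)\epsilon+2\epsilon\le m\|z-f\|+4m\epsilon\le(m+1)\|z-f\|.
\]
This also gives the last inequality in \eqref{eq:two}, and the middle one is clear. For the first, \eqref{eq:ball} with $\lambda=1$ shows that each point of $\ps^\epsilon D$ is within $5\epsilon/2$ of a point $z$ with $\dist(z,D)>s\epsilon/2$.
\end{proof}

So the same modulus governs the finite list and the full continuum of problems. Under Assumption \ref{as:cone}, put $s_0=\sqrt{\eta_0(2-\eta_0)}$ and take $z=f+(5m\epsilon/s_0)\nu$. This gives $e(\Sigma_\epsilon)\le5m(m+1)\epsilon/s_0$ whenever $\epsilon\le rs_0/(10m)$.

\subsection{An example}

Let $D=\oB(3)\setminus\{x\in\R^2:\ 0<x_1<1,\ x_1^2<x_2<2x_1^2\}$. The origin is a boundary point, but every ray from it begins inside $D$. Hence $0\notin\ps D$ for any $\eta$, while $\Gamma(0)=0$.

For $0<u\le1/4$, the closed square of half-side $u^2/8$ centered at $z=(u,3u^2/2)$ misses $D$. With $u=8\sqrt\epsilon$, Theorem \ref{thm:finite} gives $\dist(0,\Sigma_\epsilon)\le26\sqrt\epsilon$ for $\epsilon\le2^{-10}$. On the other hand, a disc of radius $s\epsilon/2$ inside the removed region has its center at $x_1\ge\sqrt{s\epsilon}$. By \eqref{eq:ball}, $\dist(0,\ps^\epsilon D)\ge\sqrt{s\epsilon}-5\epsilon/2$ for these $\epsilon$. Three orients thus approach the cusp at the rate $\sqrt\epsilon$, and using all orients does not improve this rate.

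\section{Extension to Banach spaces}\label{sec:5}

A Banach space is \textsl{Asplund} if its separable subspaces have separable duals. Reflexive spaces are Asplund, and $\ell^1$ is not. A norm is \textsl{Kadec--Klee} if weak convergence $x_n\rightharpoonup x$ together with $\|x_n\|\to\|x\|$ implies $x_n\to x$; uniformly convex norms are examples. We use the following known results.
\begin{itemize}
\item[(F1)] (\cite{Ek}) If $F$ is continuous and bounded below on a closed set $Q$, $f\in Q$, and $\delta>0$, then some $g\in Q$ satisfies $F(g)\le F(f)$ and $F(g')\ge F(g)-\delta\|g'-g\|$ for all $g'\in Q$.
\item[(F2)] (\cite{BP}) The norm-attaining functionals are dense in $\X^*$.
\item[(F3)] (\cite{Ja}) A bounded closed convex set on which every functional attains its infimum is weakly compact.
\item[(F4)] (\cite{Fa}; see \cite[\S2.2]{Mo}) For a proper lower semicontinuous function $F$ on an Asplund space, the points $(x,F(x))$ at which $F$ has a Fr\'echet subgradient are dense in the graph of $F$.
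\item[(F5)] (\cite{NP}; see \cite[\S I.5]{DGZ}) $\X$ is Asplund if and only if every nonempty bounded subset of $\X^*$ has nonempty relatively weak$^*$ open subsets of arbitrarily small diameter.
\end{itemize}
By (F2), for a unit functional $\nu$ and $\eta<\eta_0$, there is an orient $b$ with $\|b^*-\nu\|<\eta_0-\eta$. It satisfies
\begin{equation}\label{eq:BP}
\breve K^r_b(\eta)\subset\breve K^r_\nu(\eta_0),\qquad r>0.
\end{equation}

Step 3 of the proof of Theorem \ref{thm:main} used compactness. The next lemma takes its place.

\begin{lemma}\label{lem:normal}
Let $\X$ be Asplund, $E\subset\X$ closed, $f\in E$, $b$ an orient, and $\ell>0$ with $f+\ell b\notin E$. Then there are $a\in E$ and $\mu\in\X^*$ such that $\|a-f\|\le2\ell$, $\mu(b)=1$, and, for every $\delta>0$,
\begin{equation}\label{eq:normal}
\mu(g-a)\le\delta\|g-a\|\quad\text{for all $g\in E$ sufficiently close to }a.
\end{equation}
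\end{lemma}

\begin{proof}
We may assume $f=0$. On the Asplund space $H=\ker b^*$, define
\[
v(x)=\sup\{y\in[-\ell,\ell]:\ x+yb\in E\}.
\]
Since $E$ is closed, $v$ is upper semicontinuous, the supremum is attained when finite, and $0\le v(0)<\ell$. Apply (F4) to $-v$. It yields $x_0\in H$ and $\xi\in H^*$ with $\|x_0\|<\ell$, $|v(x_0)|<\ell$, and
\[
v(x)\le v(x_0)+\xi(x-x_0)+o(\|x-x_0\|).
\]
Put $a=x_0+v(x_0)b$ and $\mu(x+yb)=y-\xi(x)$ for $x\in H$. If $g=x+yb\in E$ is close to $a$, then $|y|<\ell$, so $y\le v(x)$. Since $\|x-x_0\|\le2\|g-a\|$, this gives \eqref{eq:normal}.
\end{proof}

\begin{theorem}\label{thm:banach}
Let $\X$ be a Banach space.
\begin{itemize}
\item[(i)] For every $D$, we have $\Gamma=\dist(\cdot,\pd D)$ on $D$. Under Assumption \ref{as:cone}, $\pd D=\ps^\epsilon D$ for all $\epsilon\le r/2$ and $\eta<\eta_0$, and also for $\eta=\eta_0$ if $\X$ is reflexive.
\item[(ii)] Suppose that $\X$ is reflexive with a Kadec--Klee norm, and that $\eta<1$. Then \eqref{eq:exit} holds for all $D$ and $b$. Consequently, $\pd D=\cl\ps(D;B)$ for all $D$ if and only if $\pos B$ is dense. If $\X$ is also separable, Theorem \ref{thm:main}(iv) holds with proper closed subspaces.
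\item[(iii)] If $\X$ is not reflexive, then for every $\eta$ and every orient $b$ there is a half-space $D$ with $E_b(D)=\pd D$ and $\ps(D;b)=\emptyset$. In particular, \eqref{eq:exit} fails.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1.} Step 1 of the proof of Theorem \ref{thm:main} applies in any Banach space, with $b^*$ supplied by the Hahn--Banach theorem. The rest of (i) follows from \eqref{eq:BP} and Lemma \ref{lem:geo}(a) and (c). In a reflexive space one may take $b^*=\nu$.

\textbf{Step 2.} For (ii), let $f\in E_b(D)$ and take a small $\ell>0$, so that $z=f+\ell b\notin D$. Choose $0<\epsilon<\dist(z,D)$; then $\epsilon<\ell$. Put $K=K^\epsilon_b$ and $E=\cl(D-K)$. We have $f\in E$ and $z\notin E$, so Lemma \ref{lem:normal} provides $a$ and $\mu$. Write $a=\lim a_n$, where $a_n=f_n-\beta_n$ with $f_n\in D$ and $\beta_n\in K$. Passing to a subsequence, we may assume $\beta_n\rightharpoonup\beta\in K$.

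We first show that $\beta$ minimizes $\mu$ on $K$. Let $\kappa\in K$ and $\delta>0$. By convexity of $K$, the point $a_n+\lambda(\beta_n-\kappa)$ lies in $E$ for $\lambda\in(0,1)$. For small fixed $\lambda$ and all large $n$, \eqref{eq:normal} gives
\[
\mu(a_n-a)+\lambda\mu(\beta_n-\kappa)\le\delta(\|a_n-a\|+2\lambda\epsilon).
\]
Letting $n\to\infty$ yields $\mu(\beta-\kappa)\le2\delta\epsilon$, and $\delta$ was arbitrary.

Since $\mu\neq0$, the point $\beta$ is not interior to $K$. Thus either $\|\beta\|=\epsilon$, or
\[
c\|\beta\|=b^*(\beta)=\lim b^*(\beta_n)\ge c\limsup\|\beta_n\|.
\]
As $c>0$, both cases give $\limsup\|\beta_n\|\le\|\beta\|$. By weak lower semicontinuity of the norm and the Kadec--Klee property, $\beta_n\to\beta$. Hence $g:=a+\beta=\lim f_n$ belongs to $D$.

By \eqref{eq:normal} and $\mu(b)=1$, we have $a+tb\notin D-K$ for small $t>0$. Equivalently, $g-\beta+tb+K$ misses $D$. Lemma \ref{lem:geo}(b) gives $g\in\ps(D;b)$, and $\|g-f\|\le3\ell$. This proves \eqref{eq:exit}. The other assertions of (ii) follow by Step 4 of the proof of Theorem \ref{thm:main}, which uses only \eqref{eq:exit}, Lemma \ref{lem:exit}, separation, and, for (iv), a countable base.

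\textbf{Step 3.} For (iii), let $K=K^1_b$. We need a functional $\mu$ with $\mu(b)>0$ that does not attain its infimum on $K$. This is a one-sided form of James's theorem, in the spirit of \cite{JM,COP}, and we derive it from (F3).

Suppose that there is no such $\mu$. The map $T(x)=x/(1+b^*(x))$ is a homeomorphism of $\{b^*>-1\}$ onto $\{b^*<1\}$. Hence the closed convex hull $M$ of $T(K)\cup\{b\}$ has nonempty interior, and it is bounded. Let $\xi\in\X^*$ and $\gamma=\inf_M\xi$. If $\xi(b)=\gamma$, the infimum is attained. Otherwise $\gamma=\inf_K\xi\circ T$, and $\mu=\xi-\gamma b^*$ satisfies $\mu(b)>0$. For $x\in K$,
\[
\xi(T(x))-\gamma=\frac{\mu(x)-\gamma}{1+b^*(x)},
\]
where the denominator lies in $[1,2]$. So $\inf_K\mu=\gamma$. By our supposition this infimum is attained at some $x$, and then $\xi(T(x))=\gamma$. By (F3), $M$ is weakly compact, so $\X$ is reflexive, a contradiction.

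With the required $\mu$, let $D=\{\mu\le0\}$. Then $E_b(D)=\pd D$. If \eqref{eq:free} held for some $f\in D$, letting $t\downarrow0$ would give $\mu(\kappa)\ge\mu(\beta)-\mu(f)\ge\mu(\beta)$ for all $\kappa\in K^\epsilon_b$. Then $\beta/\epsilon$ would minimize $\mu$ on $K$. Hence $\ps(D;b)=\emptyset$.
\end{proof}

We now allow all orients and consider the solutions at which the truncation of the cone is inactive, that is, $\beta=f-a-V^{(k)}_{a,b}b$ has norm less than $\epsilon$. These are exactly the points of $\pc^\eta D$. Indeed, a cone point is such a solution by Lemma \ref{lem:geo}(c). Conversely, let $r=(\epsilon-\|\beta\|)/2$ and $h\in\breve K^r_b$. Then $\beta+h-tb\in K^\epsilon_b$ for small $t>0$, so $f+h\notin D$ by \eqref{eq:free}.

\begin{theorem}\label{thm:asplund}
For each fixed $\eta\in(1/2,1)$, the following are equivalent.
\begin{itemize}
\item[(a)] $\X$ is Asplund.
\item[(b)] $\pd D=\cl\pc^\eta D$ for every $D$.
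\item[(c)] $\pc^\eta D\neq\emptyset$ for every $D$.
\end{itemize}
For every $\eta\in(0,1)$, (a) implies (b), and hence $\pd D=\cl\ps D$. The constant $1/2$ cannot be lowered: for every $\eta<1/2$, (b) holds in $\ell^1$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} That (a) implies (b) is essentially the nonconvex Bishop--Phelps theorem (see \cite{FM99}). Given $f\in\pd D$, apply Lemma \ref{lem:normal} to $E=D$ and a nearby point $f+\ell b\notin D$. Fix $\eta_0\in(\eta,1)$ and let $\nu=\mu/\|\mu\|$. By \eqref{eq:normal}, $a+\breve K^r_\nu(\eta_0)$ misses $D$ for small $r$. So $a\in\pc^\eta D$ by \eqref{eq:BP}. Since $\pd D\neq\emptyset$, (b) implies (c).

\textbf{Step 2.} Suppose that $\X$ is not Asplund and $c<1/2$. We construct a set violating (c). For bounded $W\subset\X^*$, let $\rad W$ be the infimum of the radii of the closed balls of $\X^*$ containing $W$. Call a nonempty relatively weak$^*$ open subset of a set a \textsl{piece} of it.

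By (F5), there is a nonempty bounded set in $\X^*$ for which the infimum of $\rad$ over all pieces is positive. Scale the set so that this infimum equals $1$. Since $c<1/2$, we can fix $R>1$ with
\begin{equation}\label{eq:R}
\frac{cR}{1-c}<1.
\end{equation}
Choose a piece $W$ with $\rad W<R$, and translate it so that $\|\mu\|\le R$ for all $\mu\in W$. Every piece $W'$ of $W$ still has $\rad W'\ge1$. Define
\[
p(x)=\sup_{\mu\in W}\mu(x),\qquad D=\{x\in\X:\ p(x)\ge1\}.
\]
The function $p$ is continuous, $p(0)=0$, and $W\neq\{0\}$. So $D$ is closed and $\emptyset\neq D\neq\X$.

\textbf{Step 3.} Suppose that $f\in D$ and that $f+\breve K^r_\nu$ misses $D$, for some unit functional $\nu$ and some $r>0$. The closure of $\breve K^r_\nu$ is $K^r_\nu$. Hence $p\le1$ on $f+K^r_\nu$, and $p(f)=1$. For $\sigma>0$, the set
\[
W_\sigma=\{\mu\in W:\ \mu(f)>1-r\sigma\}
\]
is therefore a piece of $W$.

Let $\mu\in W_\sigma$. Then $\mu(h)\le1-\mu(f)<r\sigma$ for $h\in K^r_\nu$, so $\sigma\|h\|-\mu(h)\ge0$ whenever $c\|h\|-\nu(h)\le0$. This convex constraint is strictly feasible, because $c<1$. By the Lagrange multiplier theorem, there is $\lambda\ge0$ such that
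\[
\sigma\|h\|-\mu(h)+\lambda(c\|h\|-\nu(h))\ge0\quad\text{for all }h\in\X.
\]
This says that $\|\mu+\lambda\nu\|\le c\lambda+\sigma$. Since $\|\mu+\lambda\nu\|\ge\lambda-R$, we also get $\lambda\le\Lambda:=(R+\sigma)/(1-c)$.

Take a finite $\sigma$-net $\{\lambda_j\}$ of $[0,\Lambda]$. The closed balls with centers $-\lambda_j\nu$ and radius $c\Lambda+2\sigma$ cover $W_\sigma$, and they are weak$^*$ closed. Pass to a minimal subcover, and remove from $W_\sigma$ all but one of its balls. What remains is a piece of $W$ inside the last ball. Therefore
\[
1\le\frac{c(R+\sigma)}{1-c}+2\sigma.
\]
Letting $\sigma\downarrow0$ contradicts \eqref{eq:R}. Thus $\pc^\eta D=\emptyset$, and (c) implies (a).

\textbf{Step 4.} Let $\X=\ell^1$ and $c>1/2$. Given $f\in\pd D$, take $z\notin D$ close to $f$. By (F1), there is $g\in D$ with $\|z-g\|\le\|z-f\|$ and
\[
\|z-g'\|\ge\|z-g\|-(2c-1)\|g'-g\|\quad\text{for all }g'\in D.
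\]
Put $w=z-g$ and pick $i$ with $w_i\neq0$. Let $b=\operatorname{sgn}(w_i)e_i$ and $b^*(h)=\operatorname{sgn}(w_i)h_i$. If $h\in\breve K^{|w_i|}_b$, then $|h_i|>c\|h\|$ and $|w_i-h_i|=|w_i|-|h_i|$. Hence
\[
\|w-h\|\le\|w\|+\|h\|-2|h_i|<\|w\|-(2c-1)\|h\|,
\]
so $g+h\notin D$. Thus $g\in\pc^\eta D$, and $\|g-f\|\le2\|z-f\|$.
\end{proof}

\begin{remark}\label{rem:FM}
A functional $\mu$ is an $\varepsilon$-normal to $D$ at $f$ if $\limsup\mu(g-f)/\|g-f\|\le\varepsilon$ as $g\to f$ in $D$. By \cite{FM98} (see also \cite[\S2.2]{Mo}), every non-Asplund space contains a set $D$ whose $\varepsilon$-normals have norm at most $L\varepsilon$ for all $\varepsilon>0$, for some constant $L$. If an $\varepsilon$-normal has norm greater than $\varepsilon/c$, its normalization defines an exterior cone of sharpness $1-c$. So Steps 2 and 3 show that every $L>2$ is possible, in every non-Asplund space and for its given norm. Step 4 shows that no $L<2$ is possible in $\ell^1$.
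\end{remark}

For continuous functions, solutions can fail to exist even when the truncation is allowed to be active. To cover the cones of \cite[\S5]{MXZ}, in the next statement an orient is any pair with $\|b\|=b^*(b)=1$, with no restriction on $\|b^*\|$. The proof of Lemma \ref{lem:geo}(a) is unaffected, as it applies to any closed cone.

\begin{proposition}\label{prop:C}
Let $\X=\mathcal C([0,1])$ and $\eta\in(0,1]$.
\begin{itemize}
\item[(i)] There is a set $D$ with $\ps(D;b)=\emptyset$ for every orient $b$.
\item[(ii)] There is a half-space $D$ with $\ps(D;b)=\emptyset$ whenever the measure $b^*$ has no atoms.
\end{itemize}
\end{proposition}

\begin{proof}
For $q\in[0,1]$ and $n\ge1$, put $\tau_n(q)=(1+q)4^{-n}$. Distinct pairs $(n,q)$ give distinct points. Let $\mu_q(x)=\sum_{n\ge1}(-2)^{-n}x(\tau_n(q))$, which is continuous in $q$ for each $x$. If $\|x\|\le1$, then $\mu_q(x)<1$, since $x(\tau_n(q))=(-1)^n$ for all $n$ would contradict continuity at $0$. Take $Q=[0,1]$ in (i) and $Q=\{0\}$ in (ii), and set
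\[
D=\Big\{x:\ \max_{q\in Q}\mu_q(x)\ge0\Big\}.
\]
This closed set contains $0$ but not the constant function $1$.

Let $Q'$ be the set of $q\in Q$ such that $b^*$ has no atom at any $\tau_n(q)$. It is dense in $Q$ in both cases, because there are at most countably many atoms. Fix $q\in Q'$ and $N\ge1$. By changing $b$ in small neighborhoods of $\tau_1(q),\dots,\tau_N(q)$, we obtain $u$ with $\|u\|=1$, $b^*(u)>c$, and $u(\tau_n(q))=(-1)^n$ for $n\le N$. Then $\epsilon u\in K^\epsilon_b$ and $\mu_q(u)\ge1-2^{1-N}$. So the supremum of $\mu_q$ on $K^\epsilon_b$ is $\epsilon$.

Suppose that $f\in D$ and $\beta$ satisfy \eqref{eq:free}. Letting $t\downarrow0$ gives $\mu_q(f-\beta)\le-\epsilon$ for $q\in Q'$, and then for all $q\in Q$ by continuity. Since $\mu_q(\beta)<\epsilon$, we get $\mu_q(f)<0$ for all $q\in Q$. This contradicts $f\in D$.
\end{proof}

A half-space satisfies the exterior cone condition, and the orients used for continuous functions in \cite{MXZ} are absolutely continuous measures. Part (ii) is therefore a counterexample to the assertion about continuous functions in \cite[Thm.~5.4]{MXZ}. Theorem \ref{thm:banach}(i) gives a correct version.

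For arbitrary closed sets, part (i) shows that the cones themselves must change. We use the axial cones (compare \cite{GM})
\[
A_b(\theta)=\{h\in\X:\ \theta\|h-b^*(h)b\|\le b^*(h)\},\qquad\theta\ge1,
\]
which in a Hilbert space are again circular cones. Let $\widehat\pd_{\rm s}(D;B)$ be the union over $\theta$ of the sets obtained from Definition \ref{def:s} with $A_b(\theta)$ in place of $K_b$. The proof below is the maximal point argument of \cite{Br,Ph}.

\begin{proposition}\label{prop:axial}
In every Banach space, $\cl\widehat\pd_{\rm s}(D;b)=\cl E_b(D)$. Hence the conclusions of Theorem \ref{thm:banach}(ii) hold for $\widehat\pd_{\rm s}$ without reflexivity or the Kadec--Klee property.
\end{proposition}

\begin{proof}
One inclusion is Lemma \ref{lem:geo}(a). For the other, translate a given exit point to $0$ and take a small $\ell>0$ with $\ell b\notin D$. Choose $\theta\ge1$ with $\ell/\theta<\dist(\ell b,D)$. On $A=A_b(\theta)$ we have $\|h\|\le2b^*(h)$. Apply (F1) to $-b^*$ on $Q=D\cap A\cap\{b^*\le\ell\}$ with $\delta=1/3$, and let $g$ be the resulting point. Then $\|g\|\le2\ell$. Also $b^*(g)<\ell$, since otherwise $\|g-\ell b\|\le\ell/\theta$.

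Put $\epsilon=(\ell-b^*(g))/2$. If $h\in A\cap\oB(2\epsilon)$ and $g+h\in D$, then $g+h\in Q$. This gives $\|h\|/2\le b^*(h)\le\|h\|/3$, so $h=0$. Thus \eqref{eq:free} holds at $g$ for the cone $A$ with $\beta=0$, and $g\in\widehat\pd_{\rm s}(D;b)$. The rest follows as in Step 4 of the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Discussion on applications}\label{sec:6}

The representations in \cite[\S6]{MXZ} for set values of games and of multi-criteria control problems take the cone condition as a hypothesis. That condition concerns the very set one is trying to compute. Theorem \ref{thm:main} needs only closedness, which holds by definition for these sets. If a family of set values has a common bound, the single list \eqref{eq:list} applies to all of its members, at every time and state.

In mean field games and constrained reinforcement learning, the sets lie in function spaces. Theorem \ref{thm:banach}(ii) covers the Lebesgue and Sobolev spaces with exponent in $(1,\infty)$. In the separable case, one may obtain $b$ by normalizing a nondegenerate Gaussian vector. Proper closed subspaces have probability zero, so the pair $\pm b$ almost surely recovers a dense subset of the boundary. For the uniform norm, Propositions \ref{prop:C} and \ref{prop:axial} indicate that axial cones should be used.

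\section{Concluding remarks}\label{sec:7}

Scalarization by spherical cones determines the boundary of every closed set. In any Banach space, the boundary is the zero set of the duality gap. In $\R^m$, it is also the closure of the solutions produced by $m+1$ fixed orients. The exterior cone condition decides only whether a given boundary point is itself a solution.

Three points remain open here. We have not decided whether the equivalence in Theorem \ref{thm:asplund} holds at $\eta=1/2$. We have shown that reflexivity is necessary for \eqref{eq:exit}, but not that the Kadec--Klee property is. Finally, Theorem \ref{thm:finite} bounds the number of scalar problems, but each is still a nonconvex program, and we have not estimated the cost of solving it.

\begin{thebibliography}{99}
\bibitem{Ba} K. Ball (1997). An elementary introduction to modern convex geometry. In \textsl{Flavors of Geometry}, Cambridge Univ. Press, 1--58.
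\bibitem{BP} E. Bishop and R. R. Phelps (1961). A proof that every Banach space is subreflexive. \textsl{Bull. Amer. Math. Soc.} 67, 97--98.
\bibitem{BF} J. M. Borwein and S. Fitzpatrick (1989). Existence of nearest points in Banach spaces. \textsl{Canad. J. Math.} 41, 702--720.
\bibitem{Br} F. E. Browder (1971). Normal solvability and the Fredholm alternative for mappings into infinite dimensional manifolds. \textsl{J. Funct. Anal.} 8, 250--274.
\bibitem{COP} B. Cascales, J. Orihuela, and A. P\'erez (2015). One-side James' compactness theorem. arXiv:1508.00496.
\bibitem{Da} C. Davis (1954). Theory of positive linear dependence. \textsl{Amer. J. Math.} 76, 733--746.
\bibitem{DGZ} R. Deville, G. Godefroy, and V. Zizler (1993). \textsl{Smoothness and Renormings in Banach Spaces}. Longman.
\bibitem{Ei} G. Eichfelder (2009). An adaptive scalarization method in multiobjective optimization. \textsl{SIAM J. Optim.} 19, 1694--1718.
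\bibitem{Ek} I. Ekeland (1974). On the variational principle. \textsl{J. Math. Anal. Appl.} 47, 324--353.
\bibitem{Fa} M. Fabian (1989). Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. \textsl{Acta Univ. Carolin. Math. Phys.} 30, 51--56.
\bibitem{FM98} M. Fabian and B. S. Mordukhovich (1998). Nonsmooth characterizations of Asplund spaces and smooth variational principles. \textsl{Set-Valued Anal.} 6, 381--406.
\bibitem{FM99} M. Fabian and B. S. Mordukhovich (1999). Separable reduction and supporting properties of Fr\'echet-like normals in Banach spaces. \textsl{Canad. J. Math.} 51, 26--48.
\bibitem{GM} F. Garc\'ia-Casta\~no and M. \'A. Melguizo-Padial (2026). Directionally fine families of cones: construction principles, approximation, and separation. arXiv:2609.15337.
\bibitem{GRVZ} S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang (2015). Direct search based on probabilistic descent. \textsl{SIAM J. Optim.} 25, 1515--1541.
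\bibitem{Ja} R. C. James (1964). Weakly compact sets. \textsl{Trans. Amer. Math. Soc.} 113, 129--140.
\bibitem{JM} M. Jim\'enez Sevilla and J. P. Moreno (1998). A note on norm attaining functionals. \textsl{Proc. Amer. Math. Soc.} 126, 1989--1997.
\bibitem{La} K.-S. Lau (1978). Almost Chebyshev subsets in reflexive Banach spaces. \textsl{Indiana Univ. Math. J.} 27, 791--795.
\bibitem{MXZ} J. Ma, W. Xia, and J. Zhang (2025). Characterizing nonconvex boundaries via scalarization. arXiv:2510.09918.
\bibitem{Mo} B. S. Mordukhovich (2006). \textsl{Variational Analysis and Generalized Differentiation I}. Springer.
\bibitem{NP} I. Namioka and R. R. Phelps (1975). Banach spaces which are Asplund spaces. \textsl{Duke Math. J.} 42, 735--750.
\bibitem{PS} A. Pascoletti and P. Serafini (1984). Scalarizing vector optimization problems. \textsl{J. Optim. Theory Appl.} 42, 499--524.
\bibitem{Ph} R. R. Phelps (1974). Support cones in Banach spaces and their applications. \textsl{Adv. Math.} 13, 1--19.
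\end{thebibliography}

\end{document}
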